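# Balanced and Capacitated Facility Location on Minor-Free Networks: Flow Decomposition and Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract** Schmidt and Singh [19] report that opening, closing and exchanging facilities solves the balanced facility location problem well on geographic data, but they prove no guarantee. We study the version with divisible users, optional assignment, and preferences that decay exponentially with network distance. We show that local search with bounded exchanges is an approximation scheme on a class of networks if and only if the class excludes a minor. The scheme runs in polynomial time and violates neither the budget nor any capacity. Indivisible users cost an additive rounding term. Our main tool is a decomposition theorem: a flow with $k$ terminals in a minor-free network, with arbitrary gains and losses, is a sum of flows that use boundedly many terminals each and at most $(1+\varepsilon)k$ in total. The theorem also applies to location problems with convex arc costs and arc capacities on these networks. There, a feasible local optimum with at least $(1+\varepsilon)B$ facilities costs no more than the global optimum with $B$ facilities.

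**Keywords** facility location · local search · approximation schemes · generalized flows · graph minors

**Mathematics Subject Classification** 90C27 · 90C59 · 05C83

## 1 Introduction

We study the Balanced Facility Location Problem (BFLP), which Schmitt and Singh [20] introduced to plan closures of recycling centers. Schmidt and Singh [19] prove that it is $\mathcal{NP}$-hard. Their experiments nevertheless suggest that, on geographic instances, it suffices to change a few facilities at a time. We ask which property of the geography makes this possible.

In their notation, user $i\in I$ has population $U_i>0$, facility $j\in J$ has capacity $C_j>0$, and $P_{ij}$ is the preference of $i$ for $j$. Let $W_{ij}=U_iP_{ij}$. For a set $S\subseteq J$ of open facilities, define

$$
\begin{aligned}
z(S)=\min_x\ &\sum_{j\in J}C_j\Big(1-\frac{L_j}{C_j}\Big)^2 &&&&\text{(1a)}\\
\text{s.t. }&L_j=\sum_{i\in I}W_{ij}x_{ij}\le C_j &&\forall j\in J&&\text{(1b)}\\
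&\sum_{j\in J}x_{ij}\le 1&&\forall i\in I&&\text{(1c)}\\
&x\ge0,\quad x_{ij}=0&&\forall i\in I,\ j\notin S.&&\text{(1d)}
\end{aligned}
$$

Given a budget $1\le B\le|J|$, let $z^*=\min\{z(S):|S|\le B\}$. The BFLP additionally requires binary $x$ and equality in (1c). Its feasibility question is then already $\mathcal{NP}$-complete [19], so a general guarantee needs some relaxation. We call model (1) the *divisible BFLP* and return to binary assignments in Section 4.4. The inequality (1c) is also used in [20].

Throughout, preferences decay exponentially along a network. Users and facilities lie at vertices of a graph. Each permitted direction $e$ of an edge has a factor $\gamma_e\in(0,1]$, and $P_{ij}$ is the largest product of factors along a path from $i$ to $j$. This includes $P_{ij}=\exp(-\beta\,\mathrm{dist}(i,j))$, one-way roads, and decay rates that vary by region. Populations and capacities are arbitrary.

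A set $A\subseteq J$ is *$s$-locally optimal* if no set $S$ with $|S|\le|A|$ and $|S\triangle A|\le s$ has $z(S)<z(A)$. Since $z$ is nonincreasing, it suffices to test sets with $|S|=|A|$.

Separator analyses of local search go back to Chan and Har-Peled [4] and Mustafa and Ray [17]. Cohen-Addad, Klein and Mathieu [6] obtain approximation schemes in this way for uncapacitated $k$-median and uniform-cost facility location on minor-free graphs; see [12] for doubling metrics. These proofs send each user to a nearby facility. With capacities, one exchange can set off an arbitrarily long chain of reassignments. Indeed, local search with exactly $k$ facilities can be arbitrarily bad for capacitated $k$-median in the plane [5].

Other methods give schemes for uniformly capacitated $k$-median in the Euclidean plane [5] and for planar capacitated covering problems [2, 16]. In minor-free metrics, Cohen-Addad, Le, Pilipczuk and Pilipczuk [7] give quasi-polynomial schemes for capacitated $k$-median and the capacitated facility location problem (CFLP). They need no extra facilities and allow arbitrary opening costs. Their metric embeddings do not model losses, arc capacities or nonlinear costs.

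Our contributions are the following.

(i) Every flow with gains in a $K_h$-minor-free network splits into flows that have boundedly many terminals and share almost none (Theorem 3.1).

(ii) On these networks, local search is a polynomial-time approximation scheme for the divisible BFLP with exponential decay (Theorem 4.1). Rounding to binary assignments costs an additive term (Proposition 4.1).

(iii) On every class of networks that excludes no minor, local optima can be 5% above the optimum for every $s$ (Theorem 2.2).

(iv) For location problems with convex flow costs on $K_h$-minor-free networks, feasible local optima with at least $(1+\varepsilon)B$ facilities cost at most the optimum for $B$ facilities. With nonnegative flow costs and opening costs of bounded ratio, feasible local optima are $(1+\varepsilon)$-approximate (Theorem 4.2).

Section 2 contains the negative results. Section 3 proves the decomposition theorem, Section 4 applies it, and Section 5 concludes.

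## 2 Complexity

The reductions in [19] rely on indivisible users. We first show that the divisible problem is hard even on planar networks.

**Definition 2.1** The Planar Divisible BFLP

*Instance:* Rational data for model (1) on a planar network, a budget $B$, and a number $M$.

*Question:* Is $z^*\le M$?

**Theorem 2.1** *The Planar Divisible BFLP is $\mathcal{NP}$-hard. Its optimization version has no fully polynomial approximation scheme unless $\mathcal P=\mathcal{NP}$.*

*Proof.* We reduce from planar vertex cover [13]. Given a graph with $n$ vertices and $m$ edges, place a facility of capacity $m^2$ at each vertex. Subdivide each edge by a user of population 2, and set all factors to $1/2$. Then $W_{ij}=1$ if $j$ is an end of edge $i$, and $W_{ij}\le1/4$ otherwise. The objective equals $nm^2-2\sum_jL_j+\sum_jL_j^2/m^2$.

A cover of size $B$ allows $\sum_jL_j=m$, so $z^*\le nm^2-2m+1$. Without such a cover, $\sum_jL_j\le m-3/4$, so $z^*\ge nm^2-2m+3/2$. The relative gap is inverse polynomial. □

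**Theorem 2.2** *Let $\mathcal G$ be a class of graphs such that every complete graph is a minor of some member. For every $s$, some instance of the divisible BFLP on a graph in $\mathcal G$ has an $s$-locally optimal set $A$ with $|A|=B$ and $z(A)>1.05\,z^*$.*

*Proof.* Take a cubic bipartite graph of girth greater than $s$, with sides $A$ and $O$ of size $n\ge10$. Its vertices are facilities of capacity 4, and $B=n$. Subdivide every edge by a user, and attach a pendant user to every vertex of $O$.

The resulting graph is a minor of some $G\in\mathcal G$. Choose $\gamma>0$ with $4n\gamma^2\le1$. Give factor 1 to edges inside branch sets, factor $\gamma$ to the edges representing the minor, and factor $\gamma^3$ to all others. Let every population be $1/\gamma$. Then $W_{ij}=1$ for pairs adjacent in the minor, and $W_{ij}\le\gamma^2$ otherwise. Nonadjacent pairs contribute total load at most 1.

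By convexity, $n$ open facilities with total load $L$ cost at least $4n+(4n-L)^2/(4n)$. We obtain

$$z(O)=4n,\qquad 1.05\cdot4n<4n+\frac{(n-1)^2}{4n}\le z(A)\le4n+\frac n4 .$$

Now exchange $p$ facilities of $A$ for $p$ facilities of $O$, where $0<2p\le s$. These facilities induce a forest in the cubic graph. Hence at least $3p-(2p-1)=p+1$ edge users have no adjacent open facility, while only $p$ pendant users gain one. The total load is at most $3n$, so the cost is at least $4n+n/4\ge z(A)$. □

## 3 Decomposing a flow

### 3.1 Background

In this section, a *network* is a directed multigraph with gains $\gamma_e>0$: when $g_e$ units leave the tail of arc $e$, then $\gamma_eg_e$ units reach its head. We also allow *half-arcs*, which have gain 1 and enter or leave a single vertex. Some half-arcs are designated as *terminals*. Graph properties refer to the underlying simple undirected graph.

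The *excess* of a vector at a vertex is its inflow minus its outflow. A *flow* is a nonnegative vector on the arcs and half-arcs with zero excess everywhere. A vector *touches* the terminals on which it is positive.

**Theorem 3.1** *For every $h$ and $\varepsilon>0$ there is an integer $r=r(h,\varepsilon)$ with the following property. Every flow that touches $k$ terminals of a $K_h$-minor-free network is a sum of flows $g_1,\dots,g_N$, where $g_i$ touches $k_i\le r$ terminals and $\sum_ik_i\le(1+\varepsilon)k$.*

A *strand* is a nonzero flow along a simple directed path from an entering terminal to a leaving terminal. A flow is *loose* if it is a sum of flows that each touch at most one terminal. The next fact is standard.

**Lemma 3.1** *Every flow is a sum of finitely many strands and a loose flow.*

*Proof.* Consider an extreme ray of the cone of flows. Its support is connected. If it meets $n$ vertices, then it has at most $n+1$ arcs and half-arcs. If it touches two or more terminals, it therefore consists of a tree and exactly two half-arcs. Zero excess forces it to be a strand. □

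An *arm with hub $v$* is a nonnegative vector that touches at most one terminal and has zero excess except possibly at $v$. A *star* is a flow that is a sum of arms with a common hub. A sum of strands through a common vertex is a star, and so is a loose flow. If a star touches some terminal, we merge its arms so that there is exactly one per touched terminal.

We first split a flow into stars that overlap sparsely, and then combine their arms into small flows. This requires three published results.

In a rooted tree decomposition $(V_x)$, let $Z_y=V_x\cap V_y$ for a node $y$ with parent $x$. The *torso* of $x$ is the graph induced on $V_x$, with its intersection with each neighboring bag made a clique.

A graph is *$\alpha$-almost embeddable* if it is the union of a graph $G_0$, embedded in a surface of Euler genus at most $\alpha$, and at most $\alpha$ disjoint graphs called *vortices*. The vortices have disjoint discs whose interiors avoid $G_0$. A vortex meets $G_0$ in the vertices $v_1,v_2,\dots$ that appear in this order around its disc. It has a path decomposition whose $i$th bag contains $v_i$ and has at most $\alpha$ vertices.

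A *site* is a bag of a vortex, a vertex or edge of $G_0$, or a triangle bounding a disc face of $G_0$ that contains no vortex. We regard sites as vertex sets.

**Theorem 3.2** ([18], in the form of [9, Theorem 4]) *For every $h$ there is $\alpha\ge3$ such that every $K_h$-minor-free graph has a rooted tree decomposition with the following properties. The torso of each node $x$ is $\alpha$-almost embeddable after at most $\alpha$ vertices, called apices, are deleted. For each child $y$ of $x$, the other vertices of $Z_y$ lie in one site.*

Triangular faces containing a vortex are excluded without loss, since their boundedly many vertices can be made apices.

A *layering* assigns integers to vertices so that adjacent vertices differ by at most one. A graph has *layered treewidth* at most $\ell$ if it has a layering and a tree decomposition with at most $\ell$ vertices of each layer in each bag.

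**Theorem 3.3** ([10]) *The layered treewidth of an $\alpha$-almost embeddable graph is bounded by a function of $\alpha$.*

A graph has *treedepth* at most $d$ if its vertices can be arranged in a rooted forest with at most $d$ levels so that every edge joins a vertex to an ancestor.

**Theorem 3.4** ([11]) *For every $w$ and $\eta>0$ there is $d$ with the following property. Every graph of treewidth at most $w$ has a random vertex set, containing each vertex with probability at most $\eta$, whose deletion leaves treedepth at most $d$.*

### 3.2 Terminals along a path

Suppose that each terminal has a *position* in $\{1,\dots,n\}$. The *span* of a flow is the smallest interval containing the positions that it touches. The next proof uses the partition into non-nested intervals known from queue layouts [14].

**Lemma 3.2** *Suppose that, for each $i<n$, a set $Y_i$ of at most $w$ vertices meets every strand whose span contains $i$ and $i+1$. Then every flow is a sum of stars and flows $g_1,\dots,g_n$, where $g_i$ touches only position $i$ and each position lies in the spans of at most $3w^2$ stars.*

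*Proof.* A strand with span $[i,j]$ has *length* $j-i$. Normalize one strand on each possible path. The coefficient vectors of the decompositions in Lemma 3.1 then form a polytope. Choose a decomposition that lexicographically minimizes the total coefficient of each length, starting with the greatest length. Put its loose part and its strands of length zero into the flows $g_i$.

Among the remaining strands, say that $Q$ is *inside* $P$ if both ends of the span of $Q$ lie strictly between those of $P$. We claim that $P$ and $Q$ are then vertex-disjoint. Otherwise, take small multiples of them that carry equal amounts through a common vertex, and exchange their parts after that vertex. Each resulting flow touches one terminal of $P$ and one of $Q$. By Lemma 3.1, it is a sum of a loose flow and strands shorter than $P$. This contradicts minimality.

All strands in a chain of this order meet one set $Y_i$, so a chain has at most $w$ members. The strands therefore split into $w$ classes, with no strand inside another of its class.

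Fix a class and form groups as follows. In step $a$, choose a remaining strand $Q_a$ with the smallest right end $j_a$. Remove, as group $a$, all remaining strands with left end less than $j_a$. A strand of group $a$ has left end at least $j_{a-1}$. Its right end is at most $j_{a+1}$, since $Q_{a+1}$ is not inside it. (For the first and last groups, use 1 and $n$.) The $j_a$ increase strictly, so each position lies in the spans of at most three groups.

Every strand of group $a$ meets $Y_{j_a-1}$. The group is thus a sum of at most $w$ stars. □

### 3.3 Terminals on a tree

Fix a rooted tree decomposition of the network with $|Z_y|\le t$ for all $y$, where $t\ge1$. Give each terminal a *home*, a node whose bag contains its vertex. Let $D_y$ be the set of terminals whose home is $y$ or a descendant of $y$. The *territory* of a star is the smallest subtree containing the homes of its terminals.

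We enlarge the network. For each non-root node $y$ and each $v\in Z_y$, add one entering and one leaving terminal at $v$. These are the *ports* of $y$. A *bundle* of a node $x$ is either one original terminal with home $x$ or the set of all ports of one child of $x$. A flow of the enlarged network is *local at $x$* if it touches only bundles of $x$. It may use any arcs.

The next lemma passes from paths to trees. Its use of a bounded number of requests resembles an argument of Bojańczyk and Pilipczuk [3].

**Lemma 3.3** *Suppose that, for every node $x$, every flow local at $x$ has a chosen decomposition into stars in which at most $K_0$ stars touch each bundle. There is $K_1=K_1(t,K_0)$ such that every flow of the original network is a sum of stars, each declared born at no more than one node, with these properties for every $x$.*

*(a) At most $K_1$ stars have $x$ in their territory without being born at $x$.*

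*(b) The stars born at $x$ touch only $D_x$ and correspond one-to-one to the stars of one chosen decomposition at $x$. If such a star touches a terminal with home $x$, or touches $D_y$ for a child $y$, then its counterpart touches the corresponding bundle.*

*Proof.* Set

$$w=8t^2,\qquad b=\max\{4t,\ 3w^2+K_0\},\qquad c=4tb.$$

Fix a decomposition from Lemma 3.1, and keep its loose part as one star.

A strand with exactly one terminal in $D_y$ meets $Z_y$. Its *$y$-tail* is the part from that terminal to the first vertex of $Z_y$, walking forward or backward as appropriate. The *size* of the tail is its absolute excess at this vertex. Replacing the tail by the same amount on the matching port preserves all excesses.

Two facts follow from the separation property of tree decompositions. If $y'$ is a descendant of $y$ and the terminal lies in $D_{y'}$, then the $y'$-tail is part of the $y$-tail. Tails of one strand for two incomparable nodes share no arc.

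Let $g^y$ be the sum of all $y$-tails and all strands with both terminals in $D_y$.

A *fan* for a port at $v$ is a sum of arms with hub $v$, all with positive excess if the port enters $v$ and all with negative excess otherwise. Its size is its absolute excess. A fan can replace its port in the following sense. Let an arm $\sigma$ carry $\beta$ on the port, and let $\sigma'$ be $\sigma$ without this entry. If the arms $\phi_i$ of the fan have sizes $\beta_i$ summing to $\beta$, then each

$$(\beta_i/\beta)\,\sigma'+\phi_i \tag{2}$$

is an arm, with the same excesses as $(\beta_i/\beta)\sigma$. This substitution turns stars into stars, and fans into fans of the same size.

We describe a recursive call at a node $y$. It receives at most $c$ *requests*. Each consists of a port of $y$ and a positive amount, and the amounts at a port sum to the total size of its tails. The call writes $g^y$ as a sum of stars and one fan of the required size per request. We start at the root with no requests.

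*Step 1: provisional fans.* For each port of $y$, list its tails in preorder of their homes. Cut the list into consecutive portions of the requested sizes, splitting tails proportionally where needed. These portions are the provisional fans.

Let $n(x)$ be the number of provisional fans that touch $D_x$. Let $R$ consist of $y$ and its descendants with $n(x)>b$. Then $R$ is a subtree. If $R\ne\{y\}$, let $x_1,\dots,x_m$ be its leaves. In each of the at most $2t$ lists, the sets $D_{x_i}$ occupy disjoint intervals, and so do the requests. Counting overlapping pairs of intervals gives

$$mb<\sum_i n(x_i)\le c+2tm.$$

Since $b\ge4t$, the subtree $R$ has at most $8t$ leaves.

*Step 2: new stars.* A *frontier node* is a node outside $R$ whose parent is in $R$. For each frontier node $y'$, set aside the strands with both terminals in $D_{y'}$. Replace every $y'$-tail by its port, both in the provisional fans and in the remaining strands of $g^y$. What we remove for $y'$ is exactly $g^{y'}$.

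The truncated strands form a flow. Number the nodes of $R$ in preorder. Position each original terminal of this flow at its home, and each port at the parent of its frontier node. At most $8t$ edges of $R$ leave any initial segment of the preorder, since they lead to disjoint subtrees. Their sets $Z$ contain at most $w$ vertices in total, so Lemma 3.2 applies.

It gives stars, which we call *path stars*, and a local flow at each $x\in R$. Apply the chosen decomposition to that local flow. The resulting stars are born at $x$.

*Step 3: recursion.* Each provisional fan or new star issues one request for each frontier port that it touches, for the total amount it carries there. A frontier node receives at most $2t(b+3w^2+K_0)\le c$ requests. Make the recursive calls and substitute the returned fans as in (2). This completes the call, and (b) holds by construction.

For (a), note that each node $x$ lies in the subtree $R$ of exactly one call, say at $y$. A star with $x$ in its territory touches $D_y$. Besides the initial loose star, at most $c$ stars from outside this call do so, because every request belongs to a single final star. Stars from deeper calls, and stars born at other nodes of $R$, avoid $x$.

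A path star with $x$ in its territory touches either position $x$ or positions in two components of $R-x$. Its span therefore contains $x$ or an end of the preorder interval of a child subtree of $x$ in $R$. There are at most $17t$ such positions. Hence $K_1=1+c+51tw^2$ suffices. □

### 3.4 Terminals in one torso

We now supply the local decompositions. In this subsection, *bounded* means bounded by a function of $h$.

**Lemma 3.4** *Use the tree decomposition of Theorem 3.2. There is $K_0=K_0(h)$ such that every flow local at a node $x$ is a sum of stars with the following properties.*

*(a) At most $K_0$ stars touch each bundle.*

*(b) Let $\Gamma_x$ be the graph on these stars in which two are adjacent if they touch a common bundle. After deleting at most $K_0$ stars, $\Gamma_x$ has layered treewidth at most $K_0$.*

*Proof.* A clique lies in one bag and two layers. Thus (b) implies (a) after tripling $K_0$, and we prove (b).

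We modify the network several times. Each modification comes with a linear map back to the previous network that preserves terminals and takes stars to stars.

*Step 1: passing to the torso.* Apply Lemma 3.1. Use one star for all loose flow, including any that arises below. Use one star per apex for the strands that meet an apex. These at most $\alpha+1$ stars are the deleted ones.

Cut every other strand at its vertices in $V_x$. Each piece joins two vertices adjacent in the torso. Replace it by one arc whose gain is the product of its gains.

Assign every bundle that is still touched to a site containing its non-apex vertices. For each site $X$ and each $v\in X$, add two vertices called *gates*, one with an arc to $v$ and one with an arc from $v$, both of gain 1. Move the terminals at $v$ in bundles assigned to $X$ to the gate of the appropriate direction. A site has at most $2\alpha$ gates, and a strand meets gates only at its ends.

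For the drawing only, identify the gates of $X$ to one point $u_X$. If $X$ is a vortex bag, add $u_X$ to that bag. Otherwise, draw $u_X$ beside the vertex or edge, or inside the triangular face. This creates no crossings.

*Step 2: uncrossing.* We eliminate the original vertices of $G_0$ outside the vortices, one at a time, by the usual uncrossing operation. Before treating such a vertex $v$, apply Lemma 3.1, set aside the loose part, and delete unused arcs. Then $v$ has no loop or half-arc.

While $v$ has an arc, some entering arc and some leaving arc are consecutive around $v$. Draw a new arc beside these two that bypasses $v$, with the product of their gains. Divert flow onto it until one of the two is empty, and delete any empty arc. The degree of $v$ decreases, and no crossing appears.

At the end, decompose once more by Lemma 3.1. Every strand is now either a single arc between gates, which we call *direct*, or has vortex vertices as all its internal vertices.

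Let $G'$ be the resulting graph on the vortex vertices and the points $u_X$. To each vortex add a vertex that lies in all its bags and is adjacent to all its vertices. Then $G'$ is $(\alpha+2)$-almost embeddable. Theorem 3.3 gives a tree decomposition and a layering of bounded layered width.

Let $Y$ consist of the vortex vertices of $G'$ and their neighbors. It meets at most $5\alpha$ layers. If $Y\neq\emptyset$, replace each layer number by its distance to the nearest layer number occurring in $Y$. This is again a layering, and each new layer is a union of at most $10\alpha$ old ones. We may thus assume that $Y$ lies in layer 0 and that the layered width $\ell$ is bounded.

Let $\mathcal T_X$ be the subtree of nodes whose bags contain $u_X$, and fix a node $q_X\in\mathcal T_X$.

*Step 3: strands that are not direct.* Restrict the bags to $Y$, and replace each $u_X$ by its gates. This is a tree decomposition, with bags of bounded size, of the network used by these strands. Let $q_X$ be the home of every terminal of site $X$.

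A local flow in this decomposition is a sum of boundedly many stars: use one for its loose part, and group its strands by their first vertex. Lemma 3.3 therefore writes the sum of the non-direct strands as a sum of stars, with boundedly many territories through each node. Assign to each such star its territory and layer 0.

*Step 4: direct strands.* Every nonempty subgraph of $G'$ has a vertex whose closed neighborhood lies in one bag, and hence has degree less than $3\ell$. So $G'$ has an orientation with outdegrees less than $3\ell$.

Assign a direct strand to its gate at the head of the corresponding oriented edge. If both gates belong to one site, choose either. The strands assigned to one gate form a star. If this gate belongs to $X$, assign to the star the layer of $u_X$ and the subtree

$$\mathcal T_X\cup\bigcup_{u_{X'}\to u_X}\mathcal T_{X'}.$$

Each point $u_{X'}$ in a bag accounts for at most $6\alpha\ell$ such subtrees through that node. Their layers are within one of the layer of $u_{X'}$.

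Every node now lies in boundedly many assigned subtrees of each layer. If two undeleted stars touch a common bundle, assigned to site $X$, then both subtrees contain $q_X$. Both layers are within one of the layer of $u_X$. Merging consecutive layers in pairs proves (b). □

### 3.5 Proof of Theorem 3.1

Apply Lemma 3.3 with $t=2\alpha$ and the local decompositions of Lemma 3.4. Stars that touch no terminal need no further treatment. Let $\Gamma$ be the graph on the other stars in which two are adjacent if they share a terminal. Every terminal is touched by at most $K=K_0+K_1$ stars. Put $\eta=\varepsilon/(8K)$.

*Step 1: reducing the treedepth.* We use layer deletion as in [1, 8]. The territories define a tree decomposition of $\Gamma$. Consider its torso at a node $x$.

All but $K_1$ of its stars are born at $x$, and none of those lies in the parent bag. If two of them share a terminal or both lie in a child bag, then their counterparts touch a common bundle. Hence, after removing at most $K_1$ vertices, the torso is a subgraph of $\Gamma_x$.

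Let $p=\lceil1/\eta\rceil$ and choose a uniformly random residue modulo $p$. For every $x$, delete the stars born at $x$ that have a layer with this residue in Lemma 3.4(b). Every torso then has treewidth at most $K_1+K_0+pK_0$, and so does the remaining graph.

Now apply Theorem 3.4. Each star is deleted with total probability at most $2\eta$. The remaining graph has treedepth at most some $d=d(h,\varepsilon)$. Fix an outcome with at most $2\eta Kk$ incidences between deleted stars and terminals.

*Step 2: a regrouping operation.* Suppose that $m$ vectors have nonzero *imbalances* summing to zero, where imbalance is a linear function. Lay out the positive imbalances as consecutive intervals of a segment. Lay out the absolute values of the negative ones in a second row along the same segment.

Given an integer $q\ge1$, cut the segment at every $q$th interior interval endpoint. For each resulting piece, add up the corresponding fractions of the vectors. The new vectors have zero imbalance and the same sum as before. Each involves at most $2q$ old vectors. There are fewer than $m/q$ cuts, and each cut splits at most one old vector.

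Apply this with $q=1$ to the arms of a deleted star, using excess at the hub as imbalance. Arms with zero excess are already flows. We obtain flows that touch at most two terminals each. Over all deleted stars, their terminal counts sum to at most $4\eta Kk=\varepsilon k/2$.

*Step 3: the remaining stars.* Let $\sigma_\tau$ be the arm of star $\sigma$ at terminal $\tau$, or zero if there is none. Let $e_{\sigma\tau}$ be its excess at the hub. A *team* is a nonzero vector $\theta\ge0$ indexed by the $k$ terminals. Its imbalance at $\sigma$ is $\sum_\tau\theta_\tau e_{\sigma\tau}$. If this vanishes for all remaining stars, then

$$\sum_{\sigma\text{ remaining}}\ \sum_\tau\theta_\tau\sigma_\tau \tag{3}$$

is a flow that touches only the support of $\theta$.

Arrange the remaining stars in a forest witnessing treedepth $d$. We maintain teams that sum to the all-ones vector, starting with the $k$ unit vectors. We process the levels $i=d,\dots,1$. The invariant before level $i$ is that the nonzero imbalances of each team lie on one root path, at levels at most $i$. It holds initially because the stars at a terminal form a clique.

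A team is unbalanced at no more than one star of level $i$. For each such star $\sigma$, regroup the teams unbalanced at $\sigma$. Their imbalances sum to zero because $\sigma$ is a flow. The new teams can be unbalanced only at proper ancestors of $\sigma$, so the invariant is preserved.

Define $\delta$ by $(1+\delta)^d=1+\varepsilon/2$. If supports have size at most $r'$ before a level, use $q=\lceil r'/\delta\rceil$. Afterwards they have size at most $2qr'$. Regrouping $m$ teams raises their total support size, which is at least $m$, by at most $r'm/q\le\delta m$.

After $d$ levels, support sizes are bounded in terms of $h$ and $\varepsilon$, and their total is at most $(1+\varepsilon/2)k$. The flows (3) sum to the remaining stars. Together with the flows of Step 2, they prove the theorem. □

## 4 Local search

### 4.1 Background

We work in a more general model. Take a network with gains and prescribed supplies $b_v$, in which the facilities $J$ are half-arcs. Every arc and half-arc has a convex cost $c_e:[0,\infty)\to\mathbb R\cup\{\infty\}$, where infinite values express capacities. Define

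$$
\begin{aligned}
z(S)=\min_{\xi\ge0}\ &c(\xi)=\sum_ec_e(\xi_e)&&&&\text{(4a)}\\
\text{s.t. }&b_v+\operatorname{excess}_v(\xi)=0&&\forall v&&\text{(4b)}\\
&\xi_j=0&&\forall j\in J\setminus S.&&\text{(4c)}
\end{aligned}
$$

We call $S$ *feasible* if it has a solution of finite cost, and we assume that the minimum is then attained.

**Lemma 4.1** *Model (1) with exponential decay is a special case of model (4) on the same graph.*

*Proof.* Use the factors as gains, and supply $U_i$ at the vertex of user $i$. At every vertex, add a leaving half-arc that discards flow. Facility $j$ is a leaving half-arc with cost $C_j(1-\xi_j/C_j)^2$ on $[0,C_j]$ and infinite cost above $C_j$. All other costs are zero.

Given an assignment, send $U_ix_{ij}$ from $i$ along a best path to $j$, and discard the unassigned supply. Facility $j$ receives exactly $L_j$.

Conversely, regard supplies and facilities as terminals and apply Lemma 3.1. Since gains are at most 1, the loose part delivers nothing to any facility. A strand that takes $\beta$ from $i$ delivers at most $\beta P_{ij}$ to $j$. Let $x_{ij}$ be the total delivered from $i$ to $j$ divided by $W_{ij}$, or zero if $W_{ij}=0$. This satisfies (1c) and gives the same loads. □

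### 4.2 Small exchanges

Fix $0<\eta\le1$, and let $r=r(h,\eta)$ and $q=\lceil8r/\eta\rceil$. The grouping in the next proof follows the balanced partitioning used in [6].

**Lemma 4.2** *Let $A$ and $O$ be feasible for model (4) on a $K_h$-minor-free network, with optimal solutions $\xi^A$ and $\xi^O$. Suppose that $n=|A\triangle O|\ge qr$. Then there are at most $n$ sets $S_\ell$, with solutions $\xi^\ell$ lying coordinatewise between $\xi^A$ and $\xi^O$, such that:*

*(a) $|S_\ell\triangle A|\le2qr$;*

*(b) $\sum_\ell\big(c(\xi^\ell)-z(A)\big)\le z(O)-z(A)$;*

*(c) $|S_\ell|-|A|\le\beta_\ell\,(|O|-|A|+2\eta n)$ for some $\beta_\ell\ge0$ summing to 1;*

*(d) $\sum_\ell\big(f(S_\ell)-f(A)\big)\le f(O)-f(A)+\rho\eta n$ whenever $f(S)=\sum_{j\in S}f_j$ with all $f_j\in[0,\rho]$.*

*Proof.* Reverse every arc and half-arc on which $\xi^O-\xi^A$ is negative. A reversed arc has gain $1/\gamma_e$ and carries $\gamma_e(\xi^A_e-\xi^O_e)$. The difference is now a flow. Apply Theorem 3.1 with terminal set $A\triangle O$, and undo the reversals. This gives vectors $\Delta_1,\dots,\Delta_N$ of zero excess with

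$$\Delta_{ie}=\theta_{ie}(\xi^O_e-\xi^A_e),\qquad\theta_{ie}\ge0,\qquad\sum_i\theta_{ie}=1.$$

Let $T_i$ be the set of terminals used by $\Delta_i$. For each unused terminal, add a zero vector with that terminal as its set $T_i$. Merge vectors with empty $T_i$ into others. The sets $T_i$ now cover $A\triangle O$, have size at most $r$, and have total size at most $(1+\eta)n$. In particular, $q\le N\le2n$.

Let $O_i=T_i\cap O$. Let $A_i$ consist of the members of $T_i\cap A$ that lie in no other $T_{i'}$. There are at most $\eta n$ repeated occurrences of terminals, so

$$\sum_i\big(f(O_i)-f(A_i)\big)\le f(O)-f(A)+\rho\eta n. \tag{5}$$

Put $a_i=|O_i|-|A_i|$, with mean $\bar a$. The numbers $a_i-\bar a$ lie in $[-2r,2r]$ and sum to zero. Order them so that all partial sums lie in $[-2r,2r]$, by always choosing a next term whose sign opposes a nonzero partial sum. Cut this order into consecutive groups $Q_\ell$ with $q\le|Q_\ell|<2q$. There are at most $N/q\le n$ groups. Define

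$$S_\ell=\Big(A\setminus\bigcup_{i\in Q_\ell}A_i\Big)\cup\bigcup_{i\in Q_\ell}O_i,\qquad \xi^\ell=\xi^A+\sum_{i\in Q_\ell}\Delta_i.$$

Then (a) holds, and $\xi^\ell$ satisfies (4b). It also satisfies (4c): a facility removed from $A$ loses all its flow, and every new facility receiving flow is opened.

By convexity, the change in $c_e$ caused by group $Q_\ell$ is at most $\sum_{i\in Q_\ell}\theta_{ie}\big(c_e(\xi^O_e)-c_e(\xi^A_e)\big)$. Summing gives (b), and (5) gives (d).

Finally, $|S_\ell|-|A|\le|Q_\ell|\bar a+4r$. Set $\beta_\ell=|Q_\ell|/N$. Then $4r\le\eta q/2\le\beta_\ell\eta n$. Inequality (5) with all $f_j=1$ now gives (c). □

### 4.3 `BFLP` local search

**Algorithm 1** `exchange search`

*Input:* an instance of model (1); integers $s$ and $T$.

*Output:* a set $A$ of $B$ facilities and an assignment.

1. Let $A$ be any set of $B$ facilities.
2. Repeat $T$ times: replace $A$ by a minimizer of $z(S)$ subject to $|S|=B$ and $|S\triangle A|\le s$.
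3. Return $A$ and an optimal solution of model (1) for $A$.

Let $\bar C=\sum_jC_j$. The quantity $\bar C-z(S)$ is the improvement over closing every facility. The next theorem approximates both this improvement and the objective itself.

**Theorem 4.1** *For every $h$ and $0<\varepsilon\le1$ there is $s$ such that the following holds for the divisible BFLP with exponential decay on every $K_h$-minor-free network. Let $M=\min\{z^*,\bar C-z^*\}$.*

*(a) Every $s$-locally optimal set $A$ with $|A|=B$ has $z(A)\le z^*+\varepsilon M$.*

*(b) With $T=\lceil|J|\ln(\bar C/(\varepsilon\min_jC_j))\rceil$, Algorithm 1 returns a set with $z(A)\le z^*+2\varepsilon M$. For rational data and fixed $h$ and $\varepsilon$, it runs in polynomial time.*

*Proof.* Take $\eta=\varepsilon/8$ and $s=8qr$. Let $O$ be optimal with $|O|=B$, and let $A$ be any set of size $B$. We claim that if $z(A)-z^*-\varepsilon M$ is positive, then one exchange removes at least a $1/|J|$ fraction of it.

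If $n=|A\triangle O|\le s$, we can move directly to $O$. Otherwise, apply Lemma 4.2. The set $S_\ell$ exceeds the budget by $d_\ell=\max\{0,|S_\ell|-B\}$, and part (c) gives $\sum_\ell d_\ell\le2\eta n$. We restore the budget by further closures.

For $j\in A\setminus O$, let $v_j=C_j-C_j(1-\xi^A_j/C_j)^2$, and let $V$ be the sum of these values. Each such facility is closed in $O$ and contributes $C_j$ to $z^*$, so $V\le z^*$. Also $V\le\bar C-z(A)\le\bar C-z^*$. Hence $V\le M$.

Since $|A\setminus O|=n/2$, at least $n/4>2qr$ of these facilities have $v_j\le4V/n$. Moreover, $d_\ell+|A\setminus S_\ell|\le|S_\ell\triangle A|\le2qr$. So at least $d_\ell$ of them remain in $S_\ell$. Close $d_\ell$ of them and discard their flow. Closing $j$ costs at most $v_j$, because $\xi^\ell_j\le\xi^A_j$.

The resulting sets $S'_\ell$ satisfy $|S'_\ell|\le B$ and $|S'_\ell\triangle A|\le s$. Furthermore,

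$$\sum_\ell\big(z(S'_\ell)-z(A)\big)\le z^*-z(A)+2\eta n\cdot\frac{4V}{n}\le z^*-z(A)+\varepsilon M.$$

There are at most $|J|$ terms. A set with fewer than $B$ members can be padded from $A$ without increasing $z$ or its distance from $A$. This proves the claim, and hence (a).

For (b), the case $B=|J|$ is trivial. Otherwise $z^*\ge\min_jC_j$, and the claim gives

$$z(A)-z^*-\varepsilon M\le e^{-T/|J|}(\bar C-z^*)\le\varepsilon\,\frac{\min_jC_j}{\bar C}\,(\bar C-z^*)\le\varepsilon M.$$

Each iteration solves $|J|^{O(s)}$ convex quadratic programs, each in polynomial time [15]. □

Theorems 2.2 and 4.1 together give the characterization.

**Corollary 4.1** *A class of graphs excludes a minor if and only if, for every $\varepsilon>0$, there is $s$ with the following property. In every instance of the divisible BFLP with exponential decay on the class, every $s$-locally optimal set of $B$ facilities costs at most $(1+\varepsilon)z^*$.*

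### 4.4 Indivisible users

We round by the method of Shmoys and Tardos [21]. Let $w_j=\max_iW_{ij}$. The *sufficient capacity* condition of [19] is that $\sum_iW_{ij}\le C_j$ for all $j$.

**Proposition 4.1** *Given a nonempty set $S$, one can find in polynomial time a binary solution of (1b)–(1d) with cost at most $z(S)+\frac54\sum_{j\in S}w_j^2/C_j$. Under sufficient capacity, every user can be assigned and the constant is $\frac14$.*

*Proof.* Take an optimal fractional assignment. For each $j$, sort the users by decreasing $W_{ij}$ and pour their fractions $x_{ij}$ into consecutive slots of size 1. This is a fractional matching between users and slots. Write it as a convex combination of polynomially many matchings, and choose one at random accordingly.

Expected loads are preserved, and every full slot is always matched. No weight in a slot exceeds a weight in the previous slot. By telescoping, the load of $j$ ranges over an interval of length at most $w_j$. Its variance is thus at most $w_j^2/4$, which raises the expected cost of $j$ by at most $w_j^2/(4C_j)$.

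If $j$ is overloaded, remove users one at a time until it is not. Its unused capacity is then less than $w_j$, so its cost is at most $w_j^2/C_j$. Return the best outcome over all the matchings.

Under sufficient capacity no overload occurs, and assigning leftover users to any open facility cannot raise the cost. □

The value $z^*$ is a lower bound on the optimum of the original BFLP. Suppose that $W_{ij}\le\delta C_j$ for all pairs. In the setting of Theorem 4.1, we then obtain a binary solution of (1b)–(1d) within the budget, with cost at most $(1+2\varepsilon)z^*+\frac54\delta^2\bar C$.

### 4.5 Other location problems

**Theorem 4.2** *For every $h$, $0<\varepsilon\le1$ and $\rho\ge1$ there is $s$ such that the following holds for model (4) on every $K_h$-minor-free network. Let $A$ be feasible.*

*(a) If $A$ is $s$-locally optimal and $|A|\ge(1+\varepsilon)B$, then $z(A)\le\min_{|S|\le B}z(S)$.*

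*(b) Suppose that $z\ge0$, and let $F=z+f$ with opening costs $f_j\in[1,\rho]$. If $F(A)\le F(S)$ whenever $|S\triangle A|\le s$, then $F(A)\le(1+\varepsilon)\min_SF(S)$.*

*Proof.* Take $\eta=\varepsilon/(6\rho)$ and $s=2qr$. Let $O$ be an optimal set, which we may assume is feasible. If $n=|A\triangle O|\le s$, there is nothing to prove. Otherwise, apply Lemma 4.2.

For (a), we have

$$|A|-|O|\ge\frac{\varepsilon}{2+\varepsilon}(|A|+|O|)\ge2\eta n.$$

Hence $|S_\ell|\le|A|$ for every $\ell$. Local optimality and Lemma 4.2(b) give $0\le z(O)-z(A)$.

For (b), note that $n\le F(A)+F(O)$. Parts (b) and (d) of the lemma give

$$0\le\sum_\ell\big(F(S_\ell)-F(A)\big)\le\Big(1+\frac\varepsilon6\Big)F(O)-\Big(1-\frac\varepsilon6\Big)F(A),$$

which implies the claim. □

As in Theorem 4.1, a best exchange removes an $\Omega(1/|J|)$ fraction of any positive gap to the stated bound. Suppose that all data are rational and the costs are linear up to arc capacities. Then each $z(S)$ is the value of a linear program, and a positive gap is at least inverse exponential in a polynomial of the input size. Both bounds are therefore reached in polynomial time from a feasible starting set, which in (a) must have the required size.

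Part (a) thus covers capacitated $k$-median with $\lceil(1+\varepsilon)k\rceil$ facilities, and part (b) covers the CFLP with opening costs of bounded ratio. Both hold for divisible demands on directed minor-free networks, with hard capacities on facilities and on arcs.

## 5 Conclusion

For divisible users and exponential decay, excluding a minor is exactly the property that makes bounded exchanges nearly optimal for balanced facility location. The reason is that the difference between two solutions splits into small exchanges, however long its chains of reassignments are. The graph structure theorem appears only in the analysis.

The results have limits. The exchange size from our proof is very large, and we give no guarantee for the single exchanges and greedy reassignments implemented in [19]. For binary assignments we obtain an additive error, and we guarantee equality in (1c) only under sufficient capacity.

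Three questions remain. The first is whether $r(h,\varepsilon)$ can be polynomial in $1/\varepsilon$. The second is whether Theorem 4.1 extends to other decay laws. The third is whether model (4) with arbitrary opening costs has a polynomial-time approximation scheme on minor-free networks.
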